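\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic,enumerate,fullpage,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}[2]{\operatorname{D}({#1}\|{#2})}

\title{Coin Betting and the Frontier of Parameter-Free Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter-free algorithms for learning with expert advice bound the regret against every competitor by a function of its divergence $D$ from a prior. Several such functions are known to be optimal up to a constant factor.

We determine which functions are possible at a known horizon $T$, up to an \emph{additive} universal constant in $D$. The answer is a single series test, which applies to all monotone quantile bounds and all monotone concave relative-entropy bounds. Betting on a biased coin attains every bound that passes the test, and a branching adversary excludes the others. For example, with $N$ equally weighted experts and $T\ge\ln^5N$, the least $b$ for which regret $\sqrt{T(D+b)/2}$ can be guaranteed against all competitors is $\frac12\ln\ln N+\ln\ln\ln N-\ln\ln\ln\ln N+O(1)$.
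\end{abstract}

\section{Introduction}

We study Learning with Expert Advice (LEA) over a known number of rounds $T$. In round $t$ the learner selects $p_t$ in the probability simplex $\Delta_N$, after which a reward vector $g_t\in[0,1]^N$ is revealed. Its performance against a competitor $u\in\Delta_N$ is measured by
\[
\Regret_T(u)=\sum_{t=1}^T\langle g_t,u-p_t\rangle\;.
\]
Fix a prior $\pi$ and let $D=\KL{u}{\pi}=\sum_iu_i\ln(u_i/\pi_i)$. If $D$ is known, Hedge can be tuned to have regret $\sqrt{TD/2}$ \cite{CL}. \emph{Parameter-free} algorithms give comparable guarantees for all $u$ at once \cite{CFH,CV,FRS,KE}. Through a reduction to coin betting, Orabona and P\'al \cite[Theorem 4 and Corollary 6]{OP} obtained
\begin{equation}\label{eq:op}
\Regret_T(u)\le\sqrt{3T(3+D)}\;,
\end{equation}
and they remarked that the two constants can be traded against each other. The leading term was later lowered to $\sqrt{2TD}$, even without knowledge of $T$ \cite{ZCP,HLP}. Recent refinements replace $T$ with data-dependent quantities \cite{FHPQW,O26}.

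Much less is known about what cannot be done. The lower bound of Negrea et al.\ \cite{NBCOR} has leading term $\sqrt{TD/2}$. It treats each value of $D$ separately, so it cannot detect the cost of serving all of them simultaneously. Foster et al.\ \cite{FRS} give general sufficient conditions for a bound to be achievable. Closest to our question is the work of Koolen \cite{K}, who found the exact set of achievable trade-offs for two experts; see also \cite{ZR} for one-dimensional problems.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Algorithm & Regret against all competitors & Shown optimal up to\\
\midrule
\cite{OP} & $\sqrt{3T(3+D)}$ & a constant factor\\
\cite{NBCOR} & $2\sqrt{(T+1)(1+D)}+\sqrt{8T}$ & a constant factor\\
\cite{ZCP,HLP} & $\sqrt{2TD}+O(\sqrt T)$ & a constant factor\\
\midrule
This paper, Cor.~\ref{cor:explicit} & $\sqrt{TD/2}+0.44\sqrt T$ & the value of the constant $0.44$\\
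This paper, Thms.~\ref{thm:upper}, \ref{thm:lower} & $\frac12\sqrt T\,B(D+2.5)$, $B$ concave and admissible & a constant added to $D$\\
\bottomrule
\end{tabular}
\caption{Parameter-free bounds for LEA. The bound of \cite{HLP} is for $\varepsilon$-quantiles, with $D=\ln(1/\varepsilon)$. The algorithms of \cite{NBCOR,ZCP,HLP} do not need $T$.}
\label{table}
\end{table}

\medskip\noindent
\textbf{Contributions.} We describe the whole family of achievable bounds; see Table~\ref{table}. We define \emph{admissible} regret profiles by an explicit series, and show that a betting algorithm attains each of them (Theorem~\ref{thm:upper}). Our main result is the converse: the guarantee of any algorithm is admissible (Theorem~\ref{thm:lower}). Each direction loses only a constant number of nats. This precision is enough to find the optimal trade-off between the two constants of \eqref{eq:op} as the first approaches its limit $\frac12$, and to compute the price of parameter-freeness with $N$ experts (Corollary~\ref{cor:price}).

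\section{Preliminaries}

We write $[x]_+=\max\{x,0\}$, $\ln_+x=\ln\max\{x,1\}$ and $\sigma=\sqrt T/2$. The Fenchel conjugate of $f$ is $f^*$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive universal constants. Priors have positive entries, the smallest being $\pi_{\min}$. Algorithms are deterministic, since a randomized one can be replaced by its mean prediction.

Let $Z$ be a standard normal variable, $\Psi(y)=\Pr[Z>y]$, and $M(y)=\E[Z-y]_+=\int_y^\infty\Psi$. Both functions are log-concave. We use the standard estimates
\begin{align*}
&\Psi(y)\le e^{-y^2/2},\qquad -\Psi'(y)\ge y\Psi(y),\qquad M(y)\le\Psi(y)/y &&(y>0),\\
&\Psi(y)\asymp e^{-y^2/2}/y,\qquad M(y)\asymp\Psi(y)/y &&(y\ge1).
\end{align*}

\noindent\textbf{Regret Profiles.} A \emph{profile} is a nondecreasing function $B:[0,\infty)\to\R$. An algorithm has \emph{KL profile} $B$ if it guarantees $\Regret_T(u)\le\sigma B(\KL{u}{\pi})$ for all $u$. It has \emph{quantile profile} $B$ if it guarantees
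\[
\min_{i\in\cA}\Regret_T(e_i)\le\sigma B\left(\ln\tfrac1{\pi(\cA)}\right)\qquad\text{for all nonempty }\cA\subseteq\{1,\dots,N\}.
\]
A KL profile is also a quantile profile: take $u$ to be $\pi$ conditioned on $\cA$.

\section{Warm-Up: Experts with Individual Budgets}
\label{sec:warmup}

To motivate the test, suppose that each expert has its own regret budget, with $2^k$ experts having budget $\sigma b_k$ for $k=0,\dots,n$. If the rewards are fair coin flips, the centered total reward $X_i$ of expert $i$, in units of $\sigma$, is approximately standard normal. That of the learner has mean zero. So the budgets can be met only if $\E\max_i(X_i-b_{k(i)})\le0$. As in \cite{LR}, for any $m$ the maximum is at most $-m+\sum_i[X_i-b_{k(i)}+m]_+$. Requiring this upper bound to have nonpositive Gaussian expectation leads to the following condition.

\begin{definition}[Admissible Profile]
A profile $B$ is \textbf{admissible at depth} $n\in\{0,1,\dots,\infty\}$ if there is a real number $m$, necessarily positive, such that
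\begin{equation}\label{eq:test}
\sum_{k=0}^n2^k\,M\big(B(k\ln2)-m\big)\le m\;.
\end{equation}
\end{definition}

In the quantile problem, the budget $B(k\ln2)$ belongs to \emph{groups} of prior mass $2^{-k}$. Forming $2^k$ such groups for every $k$, all disjoint, takes total mass $n+1$. Renormalizing costs $\ln(n+1)\approx\ln\ln N$ nats, which exceeds the effect we want to measure. Thus the adversary has to use the same experts for all values of $k$. This is the main difficulty, and we address it in Section~\ref{sec:lower}.

\section{Designing a Betting Algorithm: Potentials for Biased Coins}

Consider tickets that cost $c\in[0,1]$ and pay $g\in[0,1]$. A gambler who buys $w$ of them gains $w(g-c)$. We adapt the potentials of \cite{OP} so that they work at every price.

\begin{definition}[Biased Coin Potential]
Convex nondecreasing functions $F_0,\dots,F_T:\R\to\R$ form a \textbf{sequence of biased coin potentials} if, for all $1\le t\le T$, $x\in\R$ and $c\in[0,1]$,
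\[
c\,F_t(x+1-c)+(1-c)\,F_t(x-c)\le F_{t-1}(x)\;.
\]
The associated bet is $w_t(x,c)=F_t(x+1-c)-F_t(x-c)$.
\end{definition}

The bet is nonnegative, and it is continuous and nonincreasing in $c$. By convexity and then the definition, every $g\in[0,1]$ satisfies
\begin{equation}\label{eq:step}
F_t(x+g-c)\le F_t(x-c)+g\,w_t(x,c)\le F_{t-1}(x)+(g-c)\,w_t(x,c)\;.
\end{equation}

As in drifting games \cite{S,LS}, we build potentials by smoothing a terminal function $\phi$:
\begin{equation}\label{eq:potential}
F_t(x)=\sigma\,\E\,\phi\left(\frac{x+\frac12\sqrt{T-t}\,Z}{\sigma}\right),\qquad\text{so that}\quad F_0(0)=\sigma\E\phi(Z),\quad F_T^*=\sigma\phi^*.
\end{equation}
Let $\xi$ be centered and take values in an interval of length one. Pinelis \cite[Theorem 2.1]{P} proved that $\E f(\xi)\le\E f(Z/2)$ for $f(x)=[x-a]_+^5$ and all $a\in\R$. For $f(x)=e^{\eta x}$, $\eta>0$, the same inequality is Hoeffding's lemma. Take $\xi=1-c$ with probability $c$ and $\xi=-c$ otherwise. It follows that \eqref{eq:potential} defines biased coin potentials whenever $\phi$ is a finite nonnegative combination of these functions.

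\section{From Coin Betting to Learning with Expert Advice}

We assign a gambler to each expert. The reduction in \cite{OP} subtracts the learner's realized reward, so its outcomes are only known to lie in $[-1,1]$. We subtract a price announced before the round, which confines them to an interval of length one. The price is chosen so that the gamblers buy one ticket in total, if possible. It plays the role of the normalizing shift in regularized-leader methods such as \cite{NBCOR}.

\begin{algorithm}[ht]
\caption{Algorithm for LEA based on biased coin potentials}\label{alg}
\begin{algorithmic}[1]
\REQUIRE prior $\pi$, potentials $F_0,\dots,F_T$
\STATE $x_0\leftarrow0\in\R^N$
\FOR{$t=1,\dots,T$}
\STATE Let $Q_t(c)=\sum_i\pi_iw_t(x_{t-1,i},c)$
\STATE If $Q_t(0)\le1$ set $c_t\leftarrow0$; else if $Q_t(1)\ge1$ set $c_t\leftarrow1$; else solve $Q_t(c_t)=1$
\STATE Play $p_{t,i}\leftarrow\pi_iw_t(x_{t-1,i},c_t)/Q_t(c_t)$, or $p_t\leftarrow\pi$ if $Q_t(c_t)=0$
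\STATE Observe $g_t$ and set $x_{t,i}\leftarrow x_{t-1,i}+g_{t,i}-c_t$ for each $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Admissible Profiles Are Achievable]\label{thm:upper}
Let $T\ge1$, let $\pi$ be any prior, and let $B$ be admissible at depth $\lceil\log_2(1/\pi_{\min})\rceil+2$. With the potentials given by \eqref{eq:potential} and \eqref{eq:phi}, Algorithm~\ref{alg} satisfies
\[
\forall u\in\Delta_N\qquad\Regret_T(u)\le\frac{\sqrt T}2\sum_{i=1}^Nu_i\,B\left(\ln_+\frac{u_i}{\pi_i}+\ln8\right).
\]
In particular, it has quantile profile $B(\cdot+\ln8)$. If $B$ is concave, it has KL profile $B(\cdot+2.5)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It turns each term of \eqref{eq:test} into one term of the potential.

\section{From Learning with Expert Advice Back to Coin Betting}
\label{sec:lower}

We now show that admissibility is necessary. This holds already for quantile profiles and the uniform prior.

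\begin{theorem}[Achievable Profiles Are Admissible]\label{thm:lower}
There is a universal integer $C$ with the following property. Let $N\ge2^C$ and $T\ge\ln(2N)$. If some algorithm has quantile profile $B$ for the uniform prior on $N$ experts at horizon $T$, then
\[
x\mapsto B(x+C)+C\left(\frac{\ln^3N}{T}\right)^{1/4}
\]
is admissible at depth $\lfloor\log_2N\rfloor-C$.
\end{theorem}

So, as $T\to\infty$, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ only by additive constants in the argument of $B$ and in $\ln N$.

The proof is in Appendix~\ref{app:lower}. Experts travel in blocks that receive identical rewards, and a block splits in half whenever its total reward reaches the next of a family of lines. In this way the value of $k$ that an expert serves is decided by its path. The lines are steep enough that successful blocks rarely come in large clusters, so the contributions of different $k$ add up.

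For bounds that do not depend on $N$, the two theorems show that nothing is gained by looking beyond coin betting.

\begin{corollary}[Completeness of Coin Betting]\label{cor:complete}
Suppose that for every $N$ and $T$ some algorithm has quantile profile $B$ for the uniform prior. Then $B(\cdot+C)$ is admissible at depth $\infty$. Hence, for every prior and horizon, Algorithm~\ref{alg} attains $B(\cdot+C+2.5)$ as a quantile profile, and as a KL profile if $B$ is concave. Moreover,
\[
\liminf_{x\to\infty}\big(B(x)-\sqrt{2x}\big)>0\;.
\]
\end{corollary}

\section{Applications to Square-Root Bounds}

We turn to bounds of the same shape as \eqref{eq:op}. All corollaries are proved in Appendix~\ref{app:cor}.

\subsection{An Explicit Bound}

The last claim of Corollary~\ref{cor:complete} says that a bound valid for all $N$ must exceed that of tuned Hedge by a positive multiple of $\sqrt T$ for all large $D$. A small multiple is enough.

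\begin{corollary}[Explicit Regret Bound]\label{cor:explicit}
For every $\pi$ and $T$, Algorithm~\ref{alg} with suitable potentials satisfies
\[
\forall u\in\Delta_N\qquad\Regret_T(u)\le\sqrt{T\KL{u}{\pi}/2}+0.44\sqrt T\;.
\]
\end{corollary}

By the Cauchy--Schwarz inequality, this is less than half of \eqref{eq:op} for every $u$.

\subsection{The Price of Parameter-Freeness}

Consider the guarantee
\begin{equation}\label{eq:tradeoff}
\forall u\in\Delta_N\qquad\Regret_T(u)\le\sqrt{\tfrac{1+\delta}2\,T\,\big(b+\KL{u}{\pi}\big)}\;.
\end{equation}
Bound \eqref{eq:op} is the case $\delta=5$, $b=3$, and oracle tuning corresponds to $\delta=b=0$.

\begin{corollary}[Optimal Trade-Offs]\label{cor:price}\leavevmode
\begin{enumerate}[(a)]
\item As $\delta\downarrow0$, the infimum of the $b$ for which \eqref{eq:tradeoff} can be guaranteed for all $N$, $\pi$ and $T$ is
\[
\tfrac12\ln\tfrac1\delta+\ln\ln\tfrac1\delta-\tfrac12\ln\ln\ln\tfrac1\delta+O(1)\;.
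\]
In particular, no finite $b$ works for $\delta=0$.
\item Let $\delta=0$ and let $\pi$ be uniform. As $N\to\infty$, uniformly over $T\ge\ln^5N$, the infimum of the $b$ for which \eqref{eq:tradeoff} can be guaranteed is
\[
\tfrac12\ln\ln N+\ln\ln\ln N-\ln\ln\ln\ln N+O(1)\;.
\]
\end{enumerate}
\end{corollary}

\section{Discussion of the Results}

Up to a constant number of nats, whether a parameter-free bound can hold for all $N$ and $T$ is decided by the scalar inequality \eqref{eq:test}. It also follows that a concave quantile guarantee for uniform priors can always be upgraded to a KL guarantee for arbitrary priors.

The results have some limits. The horizon is known, the bounds are not data-dependent, and we do not treat the Hilbert space setting of \cite{OP}. Our constant $C$ is large and we have not optimized it. Finally, Algorithm~\ref{alg} solves a monotone scalar equation in every round, whereas the algorithm of \cite{OP} has a closed form. We do not know whether a closed-form update attains every admissible profile.

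\begin{thebibliography}{99}\small
\bibitem{B} M. Bramson. Maximal displacement of branching Brownian motion. \emph{Comm. Pure Appl. Math.}, 31, 1978.
\bibitem{CP} A. Carter and D. Pollard. Tusn\'ady's inequality revisited. \emph{Ann. Statist.}, 32, 2004.
\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CFH} K. Chaudhuri, Y. Freund, and D. Hsu. A parameter-free hedging algorithm. In \emph{NIPS}, 2009.
\bibitem{CV} A. Chernov and V. Vovk. Prediction with advice of unknown number of experts. In \emph{UAI}, 2010.
\bibitem{FRS} D. J. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. In \emph{NIPS}, 2015.
\bibitem{FHPQW} Y. Freund, N. J. A. Harvey, V. S. Portella, Y. Qi, and Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.
\bibitem{HLP} N. J. A. Harvey, C. Liaw, and V. S. Portella. Continuous prediction with experts' advice. arXiv:2206.00236, 2022.
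\bibitem{KH} H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. \emph{National Bureau of Standards Applied Mathematics Series}, 12, 1951.
\bibitem{K} W. M. Koolen. The Pareto regret frontier. In \emph{NIPS}, 2013.
\bibitem{KE} W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.
\bibitem{LR} T. L. Lai and H. Robbins. Maximally dependent random variables. \emph{Proc. Natl. Acad. Sci. USA}, 73, 1976.
\bibitem{LS} H. Luo and R. E. Schapire. A drifting-games analysis for online learning and applications to boosting. In \emph{NIPS}, 2014.
\bibitem{NBCOR} J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. M. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. In \emph{NeurIPS}, 2021.
\bibitem{O26} F. Orabona. A note on how to remove the $\ln\ln T$ term from the Squint bound. arXiv:2604.26926, 2026.
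\bibitem{OP} F. Orabona and D. P\'al. Coin betting and parameter-free online learning. In \emph{NIPS}, 2016.
\bibitem{P} I. Pinelis. On normal domination of (super)martingales. \emph{Electron. J. Probab.}, 11, 2006.
\bibitem{S} R. E. Schapire. Drifting games. \emph{Machine Learning}, 43, 2001.
\bibitem{ZCP} Z. Zhang, A. Cutkosky, and I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. In \emph{ICML}, 2022.
\bibitem{ZR} Z. Zhang and A. Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{lemma}[Regret of the Reduction]\label{lem:reduction}
Algorithm~\ref{alg} satisfies $\Regret_T(u)\le F_0(0)+\sum_i\pi_iF_T^*(u_i/\pi_i)$ for all $u\in\Delta_N$.
\end{lemma}
\begin{proof}
Let $\Phi_t=\sum_i\pi_iF_t(x_{t,i})$. By \eqref{eq:step},
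\[
\Phi_t-\Phi_{t-1}\le Q_t(c_t)\big(\langle g_t,p_t\rangle-c_t\big)\le\langle g_t,p_t\rangle-c_t\;.
\]
The second inequality holds in each of the three possible cases: $Q_t(c_t)=1$; $c_t=0$ and $Q_t(c_t)\le1$; $c_t=1$ and $Q_t(c_t)\ge1$. Summing over $t$,
\[
\Regret_T(u)=\langle u,x_T\rangle-\sum_t\big(\langle g_t,p_t\rangle-c_t\big)\le F_0(0)+\sum_i\big(u_ix_{T,i}-\pi_iF_T(x_{T,i})\big).
\]
The $i$-th summand is at most $\pi_iF_T^*(u_i/\pi_i)$.
\end{proof}

The next lemma is an instance of the comparison method of Pinelis; see \cite[Theorem 1.2]{P}.

\begin{lemma}[Fifth-Power Majorant]\label{lem:majorant}
For $y\in\R$, let $\theta=\Psi(y)/M(y)$ and $h_y(x)=[4+\theta(x-y)]_+^5/(5^5\theta)$. Then $h_y(x)\ge[x-y]_+$ for all $x$, and $\E h_y(Z)\le4M(y)$.
\end{lemma}
\begin{proof}
The first claim is the AM--GM inequality $((4+v)/5)^5\ge v$ for $v\ge0$. For the second, log-concavity gives $M(s)\le M(y)e^{-\theta(s-y)}$ for all $s$. With $a=y-4/\theta$,
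\[
\E[Z-a]_+^5=20\int_a^\infty(s-a)^3M(s)\,ds\le120e^4M(y)/\theta^4\;.
\]
Since $h_y(x)=\theta^4[x-a]_+^5/5^5$ and $120e^4/5^5<4$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n$ be the stated depth, let $m$ satisfy \eqref{eq:test}, and put $y_k=B(k\ln2)-m$. Define
\begin{equation}\label{eq:phi}
\phi=\sum_{k=0}^n2^{k-2}\,h_{y_k}\;.
\end{equation}
By Lemma~\ref{lem:majorant}, $\E\phi(Z)\le m$. Given $v\in[0,1/\pi_{\min}]$, let $k=2+\lceil\log_2\max\{v,1\}\rceil\le n$. Then $\phi(x)\ge v[x-y_k]_+$, and so
\[
\phi^*(v)\le vy_k\le v\big(B(\ln_+v+\ln8)-m\big)\;.
\]
Substituting $v=u_i/\pi_i$ in Lemma~\ref{lem:reduction}, the terms in $m$ cancel and we get the stated bound. For the quantile profile, take $u$ to be $\pi$ conditioned on $\cA$. For the KL profile, use Jensen's inequality, the bound $\sum_iu_i\ln_+(u_i/\pi_i)\le\KL{u}{\pi}+1/e$, and $\ln8+1/e<2.5$.
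\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We construct the adversary in continuous time and discretize it at the end. A \emph{system} consists of finitely many independent standard Brownian motions on $[0,1]$ and finitely many experts. At each time, each expert is assigned to one of the motions or to none. The assignments are adapted, right-continuous and piecewise constant. The value $X_i(t)$ of expert $i$ starts at $0$ and has the increments of its assigned motion; it stays constant while the expert is unassigned. To combine systems, we run them independently on disjoint sets of experts.

\subsection{One Population for All Quantiles}

The following lemma removes the factor $n+1$ encountered in Section~\ref{sec:warmup}. Its proof draws on multilevel splitting \cite{KH} and on the second moment method with a barrier, familiar from branching Brownian motion \cite{B}.

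\begin{lemma}[Cascade]\label{lem:cascade}
There are universal constants $c_0\in(0,1)$ and $y_*\ge12$ such that the following holds. Let $\emptyset\ne K\subseteq\{0,\dots,n\}$ and let $y_k\ge y_*$ for $k\in K$. Put $\lambda_k=2^k\Psi(y_k)$ and $\lambda(S)=\sum_{k\in S}\lambda_k$. Say that \emph{target $k$ is met} if at least $2^{n-k}$ experts have $X_i(1)\ge y_k$. Then there are a set $G\subseteq K$ and a system of $2^{n+1}$ experts, each reassigned at most $n+1$ times, such that
\begin{enumerate}[(a)]
\item $\sum_{k\in G}\lambda_ky_k^{-\alpha}\ge c_0\sum_{k\in K}\lambda_ky_k^{-\alpha}$ for $\alpha\in\{0,1\}$;
\item for every $S\subseteq G$, some target in $S$ is met with probability at least $c_0\min\{1,\lambda(S)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta=2/3$ and $\gamma=69/64$, so that $\beta<\ln2<\gamma\beta$. Write $A_k=y_k^2/2$, and note that $\lambda_ky_k^{-\alpha}\asymp2^ke^{-A_k}y_k^{-1-\alpha}$.

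\medskip\noindent\emph{Step 1: Selecting the targets.}
Let $k_1=\max K$. For $0\le j\le k_1$ define
\[
a_j=\min_{l\in K,\ l\ge j}\big(A_l-\beta(l-j)\big)\;.
\]
Then $a_{j+1}\ge a_j+\beta$ for $j<k_1$. Let $G_0=\{k\in K:a_k=A_k\}$. Given $k\in K$, let $l=k+d$ attain the minimum that defines $a_k$. Since $A_l\ge a_l\ge a_k+\beta d=A_l$, we have $l\in G_0$. Also $A_l\le A_k+\beta d$, which implies $y_l^2\le(1+d)y_k^2$. Hence
\[
\lambda_ky_k^{-\alpha}\lesssim(1+d)(e^\beta/2)^d\,\lambda_ly_l^{-\alpha}\;.
\]
The coefficients are summable in $d$, so (a) holds for $G_0$.

Let $k_0=\min G_0$ and set
\[
G_1=\{k\in G_0:A_k\le2A_{k_0}\},\qquad G_2=\{k\in G_0:2^k\ge e^{A_k/2}\},\qquad G=G_1\cup G_2\;.
\]
Along $G_0$ the numbers $A_k$ increase in steps of at least $\beta$. Therefore
\[
\sum_{k\in G_0\setminus G}2^ke^{-A_k}y_k^{-1-\alpha}\le y_{k_0}^{-1-\alpha}\sum_{k\in G_0:\,A_k>2A_{k_0}}e^{-A_k/2}\lesssim y_{k_0}^{-1-\alpha}e^{-A_{k_0}}\lesssim\lambda_{k_0}y_{k_0}^{-\alpha}\;.
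\]
As $k_0\in G$, this proves (a).

\medskip\noindent\emph{Step 2: Splitting during $[\frac14,1]$.}
Let $z_j=\sqrt{2a_j}$ for $k_0\le j\le k_1$, and $z_{k_1+1}=\infty$. Thus $z_k=y_k$ for $k\in G$. Let $\rho(t)=(1+3t)/4$, and call the graph of $t\mapsto z_j\rho(t)$ \emph{line $j$}.

A \emph{block of rank $j$} is a set of $2^{n-j}$ experts assigned to a common motion, used by no other block. It has a \emph{position}, which moves with this motion and is at most the value of each member. When the position reaches line $j+1$, the block splits into two blocks of rank $j+1$. They continue independently from the same position. A \emph{root} is a block at time $\frac14$, of some rank $j\in[k_0,k_1]$, whose position is strictly below line $j+1$. A \emph{$k$-winner} is a block that at time $1$ has rank $k$ and position at least $z_k$. If $k\in G$ and a $k$-winner exists, then target $k$ is met.

Fix a root, including its position, and let $W$ count the winners with rank in $S$ that it produces. We claim that
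\begin{equation}\label{eq:second}
\Pr[W>0]\gtrsim\E W\;.
\end{equation}
For $t\in[\frac14,1)$ we have $1-\rho(t)^2=(1-t)\big(\frac32-\frac9{16}(1-t)\big)\ge\gamma(1-t)$. Moreover,
\[
(z_l-\rho z_i)^2=(1-\rho^2)(z_l^2-z_i^2)+(\rho z_l-z_i)^2\;.
\]
So, for $l\ge i$, a Brownian motion that is on line $i$ at time $t$ ends at or above $z_l$ with probability at most
\begin{equation}\label{eq:sibling}
\exp\left(-\frac{(z_l-\rho(t)z_i)^2}{2(1-t)}\right)\le e^{-\gamma(a_l-a_i)}\le e^{-\gamma\beta(l-i)}\;.
\end{equation}
Index the possible descendants of the root by the nodes of a binary tree. Take distinct nodes $v,v'$ of ranks $k\le l$. If both win, neither is an ancestor of the other. Their last common ancestor then has rank $i-1$ for some $i\le k$, and it splits on line $i$. Given the history up to this split, the two subtrees are independent. By \eqref{eq:sibling},
\[
\Pr[v\text{ and }v'\text{ win}]\le e^{-\gamma\beta(l-i)}\Pr[v\text{ wins}]\;.
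\]
Given $v$, $i$ and $l$, there are $2^{l-i}$ choices of $v'$. Given $k$, at most $d+1$ pairs $i\le k\le l$ have $l-i=d$. Hence
\[
\E W^2\le\Big(1+2\sum_{d\ge0}(d+1)(2e^{-\gamma\beta})^d\Big)\E W\lesssim\E W\;,
\]
and \eqref{eq:second} follows from $(\E W)^2\le\Pr[W>0]\,\E W^2$.

\medskip\noindent\emph{Step 3: The expected number of winners.}
Let $k\in G$, and consider a root of rank $j\le k$ at position $x$. The position of the block containing a fixed expert is a Brownian motion. The expert ends in a $k$-winner exactly when this motion avoids line $k+1$ and ends at or above $y_k$. Denote the probability of this event by $q_k(x)$. The expected number of $k$-winners is then $2^{k-j}q_k(x)$. We claim that
\begin{equation}\label{eq:first}
q_k(x)\gtrsim\Psi(y_k)\,e^{2x^2}\qquad\text{for }x\in I_k:=[y_k/4-2,\ y_k/4]\;.
\end{equation}
Write $y=y_k$ and $z=\sqrt{y^2+2\beta}$, so that $y+\frac1{2y}\le z\le z_{k+1}$. The motion ends in $[y,y+\frac1{4y}]$ with probability $\gtrsim y^{-1}\exp(-\frac23(y-x)^2)$. Given such an endpoint, it is a Brownian bridge of duration $\frac34$. It starts at distance $d_1\ge\frac{3y}{16}$ below the line $z\rho(t)$ and ends at distance $d_2\ge\frac1{4y}$ below it. By the reflection principle, it avoids this line with probability $1-\exp(-2d_1d_2/\frac34)\ge1-e^{-1/8}$. Now \eqref{eq:first} follows from the identity
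\[
\tfrac23(y-x)^2=\tfrac12y^2-2x^2+\tfrac83(x-y/4)^2\;.
\]

\medskip\noindent\emph{Step 4: Producing roots during $[0,\frac14]$.}
We use two populations of $2^n$ experts. Experts that are not placed in a root are unassigned from time $\frac14$ on. Recall that the density of a Brownian motion at time $\frac14$ is proportional to $e^{-2x^2}$.

The first population starts as $2^{k_0}$ independent blocks of rank $k_0$ at position $0$, which do not split before time $\frac14$. Those that are then below line $k_0+1$ become roots. For $k\in G_1$ this includes every block in $I_k$, because $y_k/4\le\sqrt2\,y_{k_0}/4<\frac7{16}y_{k_0}$. Integrating \eqref{eq:first} over $I_k$, each initial block produces $\gtrsim2^{-k_0}\lambda_k$ $k$-winners in expectation. Apply \eqref{eq:second} given the position at time $\frac14$, and use the independence of the blocks. For a universal $c>0$, we obtain
\begin{equation}\label{eq:pop1}
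\Pr[\text{some target in $S$ is met}]\ge1-e^{-c\lambda(S\cap G_1)}\;.
\end{equation}

The second population is needed only if $G_2\ne\emptyset$. Its experts follow separate motions until time $\frac14$. Let $A=\max_{k\in G_2}A_k$ and $x_i=\sqrt{i/2}$. For integers $1\le i\le A/4$, the \emph{cell} $[x_i,x_{i+1})$ contains a given expert at time $\frac14$ with probability
\[
r_i\asymp e^{-i}(x_{i+1}-x_i)\asymp e^{-i}/\sqrt i\;.
\]
Let $\mathcal E$ be the event that every cell $i$ contains at least $2^nr_i/2$ experts. Since $2^n\ge e^{A/2}$, Chebyshev's inequality gives $\Pr[\mathcal E^c]\le\sum_i4/(2^nr_i)\lesssim\sqrt A\,e^{-A/4}$. Define the integer $j_i$ by $r_i/4<2^{-j_i}\le r_i/2$. We fix $y_*$ so large that $\Pr[\mathcal E]\ge\frac12$ and that $r_i/4\ge e^{-A_k/2}$ whenever $i\le A_k/4$. Then
\begin{equation}\label{eq:rank}
j_i\le k\qquad\text{for all $k\in G_2$ and $i\le A_k/4$.}
\end{equation}
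In particular, $j_i\le k_1$ for every cell.

On $\mathcal E$, take $2^{n-j_i}$ experts from cell $i$ and divide them into roots with position $x_i$. The rank of these roots is the least $j\ge\max\{j_i,k_0\}$ for which $x_i<z_{j+1}\rho(\frac14)$. Suppose that $k\in G_2$ and $x_i\in I_k$. Then $i\le A_k/4$ and $x_i<z_{k+1}\rho(\frac14)$, so by \eqref{eq:rank} this rank is at most $k$. By \eqref{eq:first}, the expected number of $k$-winners given $\mathcal E$ is at least
\[
\sum_{i:\,x_i\in I_k}2^{k-j_i}q_k(x_i)\gtrsim\lambda_k\sum_{i:\,x_i\in I_k}(x_{i+1}-x_i)\ge\lambda_k\;.
\]
The last step holds because $I_k\subseteq[1,\infty)$ has length $2$ and the cells have length below $1$. Given $\mathcal E$, the roots have deterministic ranks and positions, and they evolve independently. So \eqref{eq:second} yields, after decreasing $c$ if necessary,
\begin{equation}\label{eq:pop2}
\Pr[\text{some target in $S$ is met}]\ge\tfrac12\big(1-e^{-c\lambda(S\cap G_2)}\big)\;.
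\end{equation}
One of $\lambda(S\cap G_1)$ and $\lambda(S\cap G_2)$ is at least $\lambda(S)/2$, so \eqref{eq:pop1} and \eqref{eq:pop2} give (b). An expert is reassigned only at time $\frac14$ and at its at most $n$ splits.
\end{proof}

\subsection{From Probabilities to Expectations}

Fix $b_0\le\dots\le b_n$. For a vector $x$ with at least $2^n$ entries, let $x_{(j)}$ be its $j$-th largest entry, and define
\[
Y(x)=\max_{0\le k\le n}\big(x_{(2^{n-k})}-b_k\big)\;.
\]
This function is $1$-Lipschitz in the maximum norm, and it does not decrease when entries are appended.

\begin{lemma}[Value of the Adversary]\label{lem:value}
There is a universal $C_1$ such that, for all $n$ and $b_0\le\dots\le b_n$, there are $s\in\R$ and a system of at most $2^{n+C_1}$ experts, each reassigned at most $n+1$ times, with
\[
\E\,Y(X(1))\ge s+\sum_{k=0}^n2^kM(b_k+s)\;.
\]
\end{lemma}
\begin{proof}
Let $0<\kappa\le\Psi(2y_*)$ be a universal constant, fixed below. By continuity, there is an $s$ such that $y_k=b_k+s$ and $\lambda_k=2^k\Psi(y_k)$ satisfy $\sum_k\lambda_k=\kappa$. Then $y_k\ge2y_*$ for all $k$. Define
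\[
\tau=\frac1\kappa\sum_k\frac{\lambda_k}{y_k}\;,\qquad\text{so that}\qquad\sum_k2^kM(y_k)\le\kappa\tau\quad\text{and}\quad y_0\le\frac1\tau\;.
\]
We combine several systems, and write $Y$ for $Y(X(1))$ in their union. It suffices to obtain $\E Y\ge s+\kappa\tau$.

\medskip\noindent\emph{Gain above $s$.}
Apply Lemma~\ref{lem:cascade} to the heights $y_k'=y_k+1/y_k$, $0\le k\le n$. Their weights satisfy $\lambda_k\lesssim\lambda_k'\le\lambda_k$. Take $\lceil1/(c_0\kappa)\rceil$ copies of the resulting system. For $S\subseteq G$, some copy meets a target in $S$ with probability at least $1-e^{-\lambda'(S)/\kappa}\ge\lambda'(S)/(2\kappa)$. Meeting target $k$ implies $Y\ge s+1/y_k$. Choosing $S=\{k\in G:1/y_k\ge h\}$, integrating over $h>0$, and using (a) with $\alpha=1$, we get
\[
\E[Y-s]_+\ge\frac1{2\kappa}\sum_{k\in G}\frac{\lambda_k'}{y_k}\ge c_1\tau\;.
\]
Here $c_1>0$ is universal and does not depend on $\kappa$. Fix $\kappa=\min\{c_1/2,\Psi(2y_*)\}$. It remains to add systems that ensure $\E[s-Y]_+\le c_1\tau/2$.

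\medskip\noindent\emph{Loss below $s$.}
Let $R=\lfloor1/(16\tau^2)\rfloor$ if $e^{-1/(16\tau^2)}\le\kappa/4$, and let $R=0$ otherwise. In both cases $R+1\gtrsim\tau^{-2}$. For $0\le r\le R$ put
\[
K_r=\{k:\ r\le k\le n,\ y_k\ge1/(2\tau)\}\;.
\]
Markov's inequality gives $\lambda(K_0)\ge\kappa/2$. For $1\le r\le R$ we have $\lambda(K_0\setminus K_r)\le2^re^{-1/(8\tau^2)}\le\kappa/4$. Thus $\lambda(K_r)\ge\kappa/4$ for all $r\le R$; in particular, $K_r\neq\emptyset$ and $r\le n$. For $k\in K_r$,
\[
y_k-4r\tau\ge y_k/2\ge\max\{y_*,1/(4\tau)\}\;.
\]
Integrating $-\Psi'(y)/\Psi(y)\ge y$ therefore gives $\Psi(y_k-4r\tau)\ge e^r\Psi(y_k)$.

Apply Lemma~\ref{lem:cascade} with $n-r$ in place of $n$, giving the index $k-r$ the height $y_k-4r\tau$ for each $k\in K_r$. This target still asks for $2^{n-k}$ experts, and its weight is $2^{k-r}\Psi(y_k-4r\tau)\ge\lambda_k$. By (a) with $\alpha=0$ and (b), we get a system of $2^{n-r+1}$ experts that ensures $Y\ge s-4r\tau$ with probability at least $c_0^2\kappa/4$.

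Let $\nu\in(0,\frac12]$. For each $r\le R$, add $J$ copies of this system, where $J$ depends only on $\nu$ and is large enough that all $J$ copies fail with probability at most $\nu$. This uses at most $4J\cdot2^n$ experts in total. By independence, $\Pr[Y<s-4r\tau]\le\nu^{r+1}$ for $r\le R$. Add also $2^n$ experts that never move. They guarantee $Y\ge-b_0\ge s-1/\tau$. Therefore
\[
\E[s-Y]_+\le4\tau\sum_{r=0}^{R-1}\nu^{r+1}+\frac{\nu^{R+1}}\tau\lesssim\nu\tau\;,
\]
where we used $\nu^R\le1/(R+1)\lesssim\tau^2$. A sufficiently small universal $\nu$ makes this at most $c_1\tau/2$. The total number of experts is at most a universal multiple of $2^n$.
\end{proof}

\subsection{From Brownian Motions to Rewards}

We use Tusn\'ady's inequality \cite{CP}: a sum $S_q$ of $q$ independent uniform signs can be realized as a function of a standard normal $Z$ so that $|S_q-\sqrt q\,Z|\le2+Z^2/4$.

\begin{lemma}[Discretization]\label{lem:discrete}
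Let $\ell=\ln(2N)\le T$. Consider a system of $N\ge2$ experts, each reassigned at most $2\ell$ times. It can be coupled with rewards $g_1,\dots,g_T\in[0,1]^N$ such that $\E[g_{t,i}\mid g_1,\dots,g_{t-1}]=\frac12$ and the sums $\widehat X_i=\sigma^{-1}\sum_t(g_{t,i}-\frac12)$ satisfy
\[
\E\max_i|\widehat X_i-X_i(1)|\lesssim(\ell^3/T)^{1/4}\;.
\]
\end{lemma}
\begin{proof}
Identify round $t$ with the interval $[\frac{t-1}T,\frac tT)$. Group the rounds into epochs of length $q=\lceil\sqrt{T/\ell}\,\rceil$, the last one possibly shorter. The number of epochs is $E\lesssim\sqrt{T\ell}$. Let $X_i'$ follow, throughout each epoch, the assignment that expert $i$ has at its start. Then $X_i-X_i'$ is a continuous martingale with quadratic variation at most $4\ell q/T$. The sub-Gaussian maximal inequality gives
\[
\E\max_i|X_i(1)-X_i'(1)|\lesssim\ell\sqrt{q/T}\lesssim(\ell^3/T)^{1/4}\;.
\]

For each motion and epoch, apply Tusn\'ady's inequality to the normalized increment. Then draw a string of signs, one per round, uniformly among the strings with the resulting sum. These signs are independent and uniform, and independent of all earlier epochs. Give expert $i$ the reward $(1+\text{sign})/2$ from the motion that $X_i'$ follows, or $\frac12$ if there is none. The rewards have the required conditional mean.

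Now $\sqrt T(\widehat X_i-X_i'(1))$ is a sum of $E$ martingale differences $\Delta$. Conditionally on the past, $|\Delta|$ is dominated by $2+Z^2/4$, so $\ln\E[e^{\theta\Delta}\mid\text{past}]\lesssim\theta^2$ for $|\theta|\le1$. The exponential moment bound with $|\theta|=\min\{1,\sqrt{\ell/E}\}$ gives
\[
\E\max_i|\widehat X_i-X_i'(1)|\lesssim\frac{\sqrt{E\ell}+\ell}{\sqrt T}\lesssim(\ell^3/T)^{1/4}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C\ge\max\{C_1,3\}$, $n=\lfloor\log_2N\rfloor-C$ and $b_k=B(k\ln2+C)$. Pad the system of Lemma~\ref{lem:value} to $N$ experts with experts that never move. Since $n+1\le2\ln(2N)$, we can run the algorithm on the rewards of Lemma~\ref{lem:discrete}. The variable $P=\sigma^{-1}\sum_t(\langle g_t,p_t\rangle-\frac12)$ has mean zero.

The set $\cA$ of the $2^{n-k}$ best experts satisfies $\ln(N/|\cA|)\le(k+C+1)\ln2\le k\ln2+C$. So the quantile guarantee implies $Y(\widehat X)\le P$ on every outcome, and hence $\E Y(\widehat X)\le0$. Let $\zeta=C(\ln^3N/T)^{1/4}$. For $C$ large enough, Lemmas~\ref{lem:value} and~\ref{lem:discrete} give
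\[
s+\sum_{k=0}^n2^kM(b_k+s)\le\E Y(X(1))\le\zeta\;.
\]
With $m=\zeta-s$, this is \eqref{eq:test} for the profile $B(\cdot+C)+\zeta$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:complete}, \ref{cor:explicit} and~\ref{cor:price}}
\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:complete}}

\begin{proof}
Let $b_k=B(k\ln2+C)$. For $n\ge1$ and $\zeta>0$, consider the set of all $m$ with $\sum_{k\le n}2^kM(b_k+\zeta-m)\le m$. It is nonempty by Theorem~\ref{thm:lower}, applied with $N=2^{n+C}$ and $T$ large. It is compact because $M$ is continuous and $M(y)\ge[-y]_+$. These sets shrink as $n$ increases and as $\zeta$ decreases, so they have a common point $m$. Letting $\zeta\to0$ and then $n\to\infty$ proves admissibility at depth $\infty$, and Theorem~\ref{thm:upper} applies.

Finally, $M(b_k-m)\le m2^{-k}$ and $M(y)\asymp e^{-y^2/2}/y^2$ imply $b_k\ge m+\sqrt{2k\ln2}-o(1)$. Since $B$ is monotone, $\liminf_x(B(x)-\sqrt{2x})\ge m>0$.
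\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}

\begin{proof}
Let $\eta$ range over the positive odd integers up to $1+\sqrt{2\ln(1/\pi_{\min})}$, and use \eqref{eq:potential} with
\[
\phi(x)=e^{-1/2}\sum_\eta\frac{(3/4)^\eta}\eta\,e^{\eta x-\eta^2/2}\;.
\]
Then $\E\phi(Z)\le e^{-1/2}\operatorname{artanh}\frac34<0.591$. Put $r=\sqrt{2\KL{u}{\pi}}$ and choose $\eta$ with $|\eta-r|\le1$. Bounding $\phi$ from below by the corresponding term and conjugating, we get
\[
\sum_i\pi_i\phi^*\Big(\frac{u_i}{\pi_i}\Big)\le\frac{r^2+\eta^2-1}{2\eta}+\ln\frac43\le r+0.288\;.
\]
Lemma~\ref{lem:reduction} gives $\Regret_T(u)\le\sigma(r+0.88)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:price}}

\begin{proof}
Guarantee \eqref{eq:tradeoff} is the concave KL profile $B(x)=\sqrt{2(1+\delta)(x+b)}$. Achievability is monotone in $b$, so it suffices to consider $2\le b\lesssim\ln(1/\delta)$ in (a) and $2\le b\lesssim\ln\ln N$ in (b).

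Shifting the argument of $B$ by a constant changes $b$ by that constant. In (b), the additive error in Theorem~\ref{thm:lower} is $O(1/\sqrt{\ln N})$, and for $x\le\ln N$ it is also absorbed by adding $O(1)$ to $b$. By Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:complete}, it is therefore enough to locate within $O(1)$ the value of $b$ at which $B$ becomes admissible. The depth is $n=\infty$ in (a) and $n=\log_2N+O(1)$ in (b).

Write $B_k=B(k\ln2)\ge2$, and let $S(m)$ be the left side of \eqref{eq:test}. This function is convex, and $S'(1)\ge S(1)$ because $\Psi\ge M$ on $[1,\infty)$. Thus $S(m)\ge mS(1)$ for $m\ge1$, and we may restrict to $m\in(0,1]$. In that range $M(B_k-m)\asymp B_k^{-2}\exp(mB_k-B_k^2/2)$. We also have $2^k=\exp\big(\frac{B_k^2}{2(1+\delta)}-b\big)$ and $B_{k+1}-B_k\asymp1/B_k$. Comparing the sum with an integral,
\[
S(m)\asymp e^{-b}\int_{B_0}^{B_{n+1}}\exp\left(my-\frac{\delta y^2}{2(1+\delta)}\right)\frac{dy}y\;.
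\]
Let $H=\sqrt{(1+\delta)/\delta}$ in (a), and $H=B_{n+1}\asymp\sqrt{\ln N}$ in (b). Put $L=\ln H$, $\mu=mH$ and $v_0=B_0/H$, so that $\ln(1/v_0)\asymp L$. Denote the integral by $I(\mu)$. Then
\begin{equation}\label{eq:threshold}
\inf_{0<m\le1}\frac{S(m)}m\asymp e^{-b}H\inf_{0<\mu\le H}\frac{I(\mu)}\mu\;.
\end{equation}
For the upper bounds on $I$ below, we use $\int_0^1(e^{\mu v}-1)\frac{dv}v\le e^\mu$.

In (a), $I(\mu)=\int_{v_0}^\infty e^{\mu v-v^2/2}\frac{dv}v$. Hence $L\lesssim I(\mu)\lesssim L+e^{\mu^2/2}$, and $I(\mu)\gtrsim e^{\mu^2/2}/\mu$ for $\mu\ge1$. The choice $\mu=\sqrt{\ln L}$ gives $I(\mu)/\mu\lesssim L/\sqrt{\ln L}$. The matching lower bound follows from the first lower estimate when $\mu\le2\sqrt{\ln L}$, and from the second otherwise. So \eqref{eq:threshold} crosses $1$ at
\[
b=L+\ln L-\tfrac12\ln\ln L+O(1),\qquad L=\tfrac12\ln\tfrac1\delta+O(1)\;.
\]

In (b), $I(\mu)=\int_{v_0}^1e^{\mu v}\frac{dv}v$, and so $L+e^{\mu/2}\lesssim I(\mu)\lesssim L+e^\mu$. The choice $\mu=\ln L$ gives $I(\mu)/\mu\lesssim L/\ln L$. The matching lower bound follows by treating $\mu\le4\ln L$ and $\mu>4\ln L$ separately. So \eqref{eq:threshold} crosses $1$ at
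\[
b=L+\ln L-\ln\ln L+O(1),\qquad L=\tfrac12\ln\ln N+O(1)\;.\qedhere
\]
\end{proof}

\end{document}
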